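\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}
\title{Exact Broadcast Requirements of Initialization-Free Algorithms for Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many real numbers the agents of a network must broadcast per iteration to minimize the sum of their cost functions on $\R^p$ exactly, from every initial state, and with stable internal states. For every connected undirected graph, we characterize all feasible message lengths by a Hall-type condition. The condition is necessary, already for quadratic costs, for all time-invariant algorithms with finite-dimensional states and continuous tame update rules, linear or not. It is also sufficient. We construct a coded primal--dual algorithm with these message lengths, which converges sublinearly for smooth nonconvex costs and linearly when the global cost satisfies the Polyak--{\L}ojasiewicz condition. It follows that one $p$-dimensional variable per agent is enough if and only if some agent is adjacent to all others, that two are needed on some trees, and that the optimum on large $d$-regular $d$-connected graphs is exactly $p+\lceil p/d\rceil$ numbers. We also show that a globally attracting equilibrium on arbitrarily switching graphs with $n$ agents takes $\Theta(n)$ variables, and that no zeroth-order algorithm of this class is exact on all smooth strongly convex costs.
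\end{abstract}

\section{Introduction}
In distributed optimization, $n$ agents minimize the sum of their private cost functions on $\R^p$ by exchanging messages with their neighbors. Distributed gradient descent \cite{nedic} broadcasts one $p$-dimensional variable per agent and iteration, but with a constant stepsize it reaches only a neighborhood of the solution. Exact linear convergence was later obtained by EXTRA \cite{extra}, with one variable, and by gradient tracking \cite{diging}, with two. In \cite{yi}, the authors proved linear convergence of a one-variable primal--dual algorithm for nonconvex local costs whose sum satisfies the Polyak--{\L}ojasiewicz (P--{\L}) condition. They also compared a large part of the literature by the number of variables communicated.

These exact algorithms rely on a conservation law. In \cite{yi}, for instance, the dual variables must sum to zero. A wrong initial value or a single corrupted message changes this sum permanently, and the agents then agree on a wrong point. Remark~6 of \cite{yi} observes that a variant of the algorithm, of the proportional--integral type \cite{pi,elia}, needs no initialization but broadcasts a second variable. In \cite{heal}, the authors obtained initialization-free algorithms with one variable by letting internal states grow without bound, and they pointed out that this loss of stability is inherent to their class of linear single-Laplacian methods. For averaging, related trade-offs are surveyed in \cite{tutorial}, and \cite{torus} keeps the states bounded by placing them on a torus. TABLE~\ref{tab} summarizes the situation. It raises a basic question: is the second variable an artifact of the known designs, or does robustness require it?

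\begin{table}[t]
\caption{Properties of time-invariant algorithms for distributed optimization.}
\label{tab}
\centering\footnotesize
\begin{tabular}{l|c|c|c|l}
\hline
Reference & Exact & Any initial state & Bounded states & Numbers broadcast per agent\\
\hline
\cite{nedic} & No & Yes & Yes & $p$\\
\cite{extra}, \cite[Algorithm 1]{yi} & Yes & No & Yes & $p$\\
\cite{diging} & Yes & No & Yes & $2p$\\
\cite{heal} & Yes & Yes & No & $p$\\
\cite{elia}, \cite[Remark 6]{yi} & Yes & Yes & Yes & $2p$\\
This paper & Yes & Yes & Yes & The minimum, on every graph\\
\hline
\end{tabular}
\end{table}

Existing lower bounds do not answer this question. Bounds on bits \cite{luo,alistarh} and on rounds \cite{bai} concern a correctly initialized run. Structural results such as \cite{canonical,heal} concern linear algorithms of a prescribed form. The studies closest in spirit to ours bound the dimension of the messages in economic mechanisms \cite{mount} and in smooth two-party computation \cite{abelson}. From \cite{mount} we borrow the observation that equilibria with equal messages can be spliced. To our knowledge, no previous result determines the required message lengths on a general graph, even for linear algorithms.

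We solve this problem on every connected undirected graph. Let $q_i$ be the number of reals that agent $i$ broadcasts per iteration, and let $\cN[A]$ consist of the agents in $A$ and their neighbors. We prove that an exact, initialization-free, internally stable algorithm in the sense of Definition~\ref{def:robust} exists if and only if there are integers $\rho_j\ge0$ such that
\begin{equation}\label{eq:adm}
\sum_{j\in\cN[A]}\rho_j\ \ge\ \sum_{i\in A}q_i-(|A|-1)p
\end{equation}
for every nonempty set $A$ of agents, with equality when $A$ contains all agents. Necessity is proved by a topological degree argument. It allows nonlinear rules, any finite memory, several exchanges per iteration, and internal states that never converge. Sufficiency is proved with a primal--dual algorithm in which the agents broadcast coded shares of the decision variable. This algorithm has the same kinds of convergence guarantees as the one in \cite{yi}, from every initial state.

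The trade-off observed in \cite{yi} is therefore unavoidable. One variable is impossible unless some agent is adjacent to all others, and $2p$ is the least message length that works on every graph. On the other hand, most of the second variable can be saved on well-connected graphs: large cycles need exactly $\lceil 3p/2\rceil$ numbers per agent, and large two-dimensional tori need exactly $\lceil 5p/4\rceil$. We complement these results with bounds for switching graphs and for zeroth-order algorithms.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:prob} defines the class of algorithms. Section~\ref{sec:alg} presents and analyzes the coded algorithm. Section~\ref{sec:low} gives the matching lower bound, and Section~\ref{sec:zo} treats zeroth-order algorithms. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. Proofs are deferred to the appendix.

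\noindent{\bf Notations}: $[n]=\{1,\dots,n\}$, and $q(A)=\sum_{i\in A}q_i$ for $q\in\R^n$ and $A\subseteq[n]$. The operator $\col$ stacks vectors, and a local variable written without its agent index is stacked over all agents. $\|\cdot\|$ is the Euclidean norm and $\cl$ is the closure. We write $\bm H=\frac1n{\bf 1}_n{\bf 1}_n^\top\otimes I_p$ and $\bm K=I_{np}-\bm H$.

\section{Preliminaries}\label{sec:pre}
This section recalls the notions and the published results used in the proofs.

\subsection{Graphs}
Let $\cG$ be an undirected graph on $[n]$ with $n\ge2$. The neighbors of $i$ form the set $\cN_i$. We put $\cN[i]=\cN_i\cup\{i\}$ and $\cN[A]=\bigcup_{i\in A}\cN[i]$. The graph is $d$-connected if $n>d$ and it stays connected after the removal of any set of fewer than $d$ vertices.

\subsection{Smoothness and the Polyak--{\L}ojasiewicz Condition}
A differentiable function $f:\R^p\to\R$ is $L_f$-smooth if $\nabla f$ is $L_f$-Lipschitz. If its infimum $f^*$ is finite, then $\|\nabla f(x)\|^2\le2L_f(f(x)-f^*)$. The P--{\L} condition with constant $\nu>0$ is the reverse inequality $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$. It requires neither convexity nor a unique minimizer \cite{karimi}.

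\subsection{Tame Maps}
Fix an o-minimal structure on the real field that contains the restricted analytic functions \cite{dries,miller}. We call a map \emph{tame} if its restriction to every compact box is definable in this structure. Continuous semialgebraic maps, real-analytic maps, and their compositions are tame. Thus continuous rules built from arithmetic operations, roots, maxima, exponentials, and trigonometric functions are tame. For a nonempty definable set $X$ and a definable map $\varphi:X\to\R^m$, the following facts hold \cite[Chs.~4 and~7]{dries}.
\begin{itemize}
\item[(T1)] $\dim\varphi(X)\le\dim X$. A definable subset of $\R^m$ of dimension less than $m$ has measure zero.
\item[(T2)] For almost every $c\in\R^m$, the fiber $\varphi^{-1}(c)$ is empty or has dimension at most $\dim X-m$.
\item[(T3)] $\dim(\cl X\setminus X)<\dim X$.
\item[(T4)] $X$ has a finite partition into cells on which $\varphi$ is $C^1$. A cell of dimension $N$ is the graph of a $C^1$ map over an open subset of a coordinate $N$-plane.
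\end{itemize}

\subsection{Degree and Decentralized Stabilization}
For a bounded open set $U\subset\R^m$ and a continuous map $F:\cl U\to\R^m$ without zeros on $\partial U$, let $\deg(F,U)$ be the Brouwer degree at $0$. It is additive over domains, multiplicative over products, and invariant under homotopies without zeros on $\partial U$. If it is nonzero, then $F(U)$ contains a neighborhood of $0$ \cite{granas}.

\begin{lemma}[\cite{zabreiko,steinlein}]\label{lem:modp}
Let $\Psi:\R^m\to\R^m$ be continuous, $U$ bounded and open, and $\ell$ a prime. Suppose that the iterate $\Psi^\ell$ has no fixed point on $\partial U$, and that $\Psi$ maps the fixed points of $\Psi^\ell$ in $U$ into $U$. Then $\deg(I-\Psi^\ell,U)\equiv\deg(I-\Psi,U)\pmod\ell$.
\end{lemma}

\begin{lemma}[\cite{wang}]\label{lem:wd}
Consider the system $\dot y=Ay+\sum_iB_iu_i$ with local measurements $e_i=C_iy$. Suppose that no complex number is an eigenvalue of $A+\sum_iB_iJ_iC_i$ for all real matrices $J_1,\dots,J_n$. Then there are finite-dimensional linear time-invariant controllers, the $i$-th of which maps $e_i$ to $u_i$, such that the closed-loop matrix is Hurwitz.
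\end{lemma}

\section{Problem Formulation and Assumptions}\label{sec:prob}
Agent $i\in[n]$ holds a cost function $f_i:\R^p\to\R$, and the common goal is to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}f(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
We work under the assumptions of \cite{yi}.

\begin{assumption}\label{as:graph}
The communication graph $\cG$ is undirected and connected.
\end{assumption}
\begin{assumption}\label{as:min}
The function $f$ attains its minimum $f^*$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $f_i$ is $L_f$-smooth.
\end{assumption}
\begin{assumption}\label{as:pl}
The function $f$ satisfies the P--{\L} condition with a constant $\nu\in(0,L_f]$.
\end{assumption}

An \emph{algorithm with message lengths} $q=(q_1,\dots,q_n)$ gives agent $i$ a state $z_{i,k}\in\R^{m_i}$, where $m_i\ge1$ is arbitrary. At iteration $k$ the agent broadcasts $y_{i,k}\in\R^{q_i}$, outputs $x_{i,k}\in\R^p$, and updates its state:
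\begin{subequations}\label{eq:model}
\begin{align}
y_{i,k}&=h_i(z_{i,k},y_{\cN_i,k};f_i),\\
x_{i,k}&=o_i(z_{i,k},y_{\cN_i,k};f_i),\\
z_{i,k+1}&=\Phi_i(z_{i,k},y_{\cN_i,k};f_i).
\end{align}
\end{subequations}
Here $y_{\cN_i,k}$ collects the messages of the neighbors. An iteration may consist of a fixed number of exchanges. Each entry of a message belongs to one exchange and depends only on entries received in earlier exchanges. The maps may differ between agents, may be designed with full knowledge of $\cG$, and may use $f_i$ in any way.

We impose requirements only on the \emph{test costs}
\begin{equation}\label{eq:test}
f_i(x)=\frac{L_f}{4}\|x-\theta_i\|^2,\qquad\theta\in\R^{np},
\end{equation}
for which the solution of \eqref{eq:prob} is $\bar\theta=\frac1n\sum_i\theta_i$. On these costs the maps in \eqref{eq:model} are functions of $(z_i,y_{\cN_i},\theta_i)$, and we write the closed loop as $z_{k+1}=\Psi(z_k,\theta)$.

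\begin{definition}\label{def:robust}
An algorithm is \emph{robust} if it has the following properties on the test costs.
\begin{itemize}
\item[(R1)] Regularity: the maps $h_i$, $o_i$, and $\Phi_i$ are continuous and tame.
\item[(R2)] Exactness without initialization: $x_{i,k}\to\bar\theta$ for all $i$, all $\theta$, and all $z_0$.
\item[(R3)] Internal stability: either (a) for $\theta=0$ there is a bounded set that every trajectory enters, or (b) $\Psi$ is affine in $(z,\theta)$ and all trajectories are bounded.
\end{itemize}
\end{definition}

\begin{definition}\label{def:adm}
A vector $q$ of nonnegative integers is \emph{admissible} if there is a vector $\rho$ of nonnegative integers that satisfies \eqref{eq:adm} for all nonempty $A\subseteq[n]$, with equality for $A=[n]$.
\end{definition}

\begin{remark}
Definition~\ref{def:robust} asks for no convergence rate and no unique equilibrium. Case (a) of (R3) permits periodic or chaotic internal states. Case (b) covers linear algorithms with marginally stable modes, such as the two-variable algorithm in \cite[Remark 6]{yi}. Some regularity is needed in any count of real numbers, since otherwise the digits of many numbers could be interleaved into one.
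\end{remark}

\section{Distributed Coded Primal--Dual Algorithm}\label{sec:alg}
This section shows that all admissible message lengths can be attained.

\subsection{Algorithm Description}
The message of agent $i$ has two parts, $y_i=\col(a_i,v_i)$. The vector $a_i$ is a coded share of the decision variable, and $v_i$ is a dual variable. An agent reconstructs the decision variable from the shares in its neighborhood. The next lemma provides the code, together with local compensators that make it stable.

\begin{lemma}\label{lem:code}
Let $q$ be admissible. There are integers $0\le\rho_i\le p\le q_i'\le q_i$ and matrices $\Gamma_i$, $D_i$, $W_i$, $R_i$ with the following properties, where $a_i\in\R^{\rho_i}$ and $v_i\in\R^{q_i'-\rho_i}$.
\begin{itemize}
\item[(i)] The vectors $\Gamma_ia\in\R^{q_i'-p}$, $D_ia\in\R^p$, and $W_iv\in\R^p$ depend only on the $y_j$ with $j\in\cN[i]$.
\item[(ii)] For every $b\in\R^{np}$, the equations
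\begin{equation}\label{eq:res}
e_i(y,b_i):=\col(\Gamma_ia,\ D_ia+W_iv-b_i)=0,\qquad i\in[n],
\end{equation}
have a unique solution $y^*(b)$. At this solution, $D_ia=\frac1n\sum_jb_j$ for all $i$.
\item[(iii)] For constant $b$, the iteration
\begin{equation}\label{eq:inner}
\col(y_{i,k+1},c_{i,k+1})=\col(y_{i,k},c_{i,k})+R_i\col(e_i(y_k,b_i),c_{i,k}),
\end{equation}
with compensator states $c_i$ of suitable dimensions, converges to $(y^*(b),0)$ from every initial state.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

The code is obtained from generic matrices with a prescribed zero pattern, as in algebraic network coding \cite{koetter}. Iteration \eqref{eq:inner} computes averages. To solve \eqref{eq:prob}, each agent moves its input $b_i$ slowly toward a local gradient step:
\begin{equation}\label{eq:outer}
x_{i,k}=D_ia_k,\qquad
b_{i,k+1}=b_{i,k}+\eta\Big(x_{i,k}-\frac1{L_f}\nabla f_i(x_{i,k})-b_{i,k}\Big).
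\end{equation}
At an equilibrium all $x_i$ equal a common $x$, and $\nabla f_i(x)+L_fW_iv=0$. The construction gives $\sum_iW_i=0$, so these are the primal--dual stationarity conditions of \eqref{eq:prob}. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[t]
\caption{Distributed Coded Primal--Dual Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the matrices of Lemma~\ref{lem:code} and a stepsize $\eta>0$.
\STATE \textbf{Initial state}: arbitrary $y_{i,0}$, $c_{i,0}$, $b_{i,0}$.
\FOR{$k=0,1,\dots$, at all agents $i$ simultaneously}
\STATE Send $y_{i,k}$ to all neighbors and collect their messages.
\STATE Compute $y_{i,k+1}$ and $c_{i,k+1}$ from \eqref{eq:inner} with $b_i=b_{i,k}$.
\STATE Compute the output $x_{i,k}$ and $b_{i,k+1}$ from \eqref{eq:outer}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
Let $\xi_k=\col(y_k,c_k)$ and $\bm Gb=\col(y^*(b),0)$. By Lemma~\ref{lem:code}, there are matrices $\bm A$ and $\bm C$ with
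\begin{equation}\label{eq:filter}
\xi_{k+1}-\bm Gb_k=\bm A(\xi_k-\bm Gb_k),\qquad x_k=\bm C\xi_k,\qquad\bm C\bm G=\bm H,
\end{equation}
and the spectral radius of $\bm A$ is less than one. Hence there are a norm $\|\cdot\|_*$ and constants $\mu\in(0,1]$ and $\chi\ge1$ such that, for all $\zeta$ and $b$,
\begin{equation}\label{eq:norm}
\|\bm A\zeta\|_*\le(1-\mu)\|\zeta\|_*,\qquad\|\bm C\zeta\|\le\|\zeta\|_*,\qquad\|\bm Gb\|_*\le\chi\|b\|.
\end{equation}
These constants do not depend on the cost functions. Define
\begin{gather*}
u_k=\frac1n\sum_{i=1}^nb_{i,k},\qquad
g_k=\frac1{L_f}\col(\nabla f_1(u_k),\dots,\nabla f_n(u_k)),\\
s_k=\bm K(b_k+g_k),\qquad\zeta_k=\xi_k-\bm Gb_k,\\
V_k=\frac{8n}{L_f}(f(u_k)-f^*)+\|s_k\|^2+\|\zeta_k\|_*^2.
\end{gather*}
The first result does not use the P--{\L} condition.

\begin{theorem}\label{thm:sm}
Let Assumptions~\ref{as:graph}--\ref{as:smooth} hold, let $q$ be admissible, and let $0<\eta\le\mu/(72\chi^2)$. For every initial state and every $T\ge1$, Algorithm~\ref{alg} satisfies
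\[
\frac1T\sum_{k=0}^{T-1}\Big(\|x_k-{\bf1}_n\otimes u_k\|^2+\frac n{L_f^2}\|\nabla f(u_k)\|^2\Big)\le\frac{V_0}{2\eta T}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Under the P--{\L} condition, the same stepsize gives a linear rate.

\begin{theorem}\label{thm:pl}
In the setting of Theorem~\ref{thm:sm}, let Assumption~\ref{as:pl} hold as well. Then
\[
\|x_k-{\bf1}_n\otimes u_k\|^2+\frac{8n}{L_f}(f(u_k)-f^*)\le\Big(1-\frac{\eta\nu}{2L_f}\Big)^kV_0 .
\]
All internal states converge linearly, and all outputs converge to the same global minimizer. Moreover, Algorithm~\ref{alg} is robust.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
The term $\|s_k\|^2$, in which the local gradients are evaluated at the network average, is modeled on the Lyapunov function of \cite{yi}. As in that paper, the algorithm does not use $\nu$. For a fixed code, accuracy $\varepsilon$ takes $\mathcal O((L_f/\nu)\log(1/\varepsilon))$ iterations. The code and the compensators are designed offline from $\cG$, and we do not estimate the factor $\chi^2/\mu$, which may be large.
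\end{remark}

\section{Lower Bounds on the Message Lengths}\label{sec:low}
This section shows that no robust algorithm uses shorter messages, and then turns to switching graphs.

\subsection{Static Graphs}
The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:graph} hold. A robust algorithm with message lengths $q$ exists if and only if $q$ is admissible.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:pl}, after padding the messages with zeros. For necessity, see Appendix~\ref{app:main}.
\end{proof}

Let $q^*(\cG)$ be the least integer such that some robust algorithm has $q_i\le q^*(\cG)$ for all $i$.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:graph} hold.
\begin{itemize}
\item[(i)] $p\le q^*(\cG)\le2p$, and $q^*(\cG)=p$ if and only if some agent is adjacent to all others.
\item[(ii)] If $\cG$ is obtained by attaching one leaf to each vertex of a connected graph with more than $p$ vertices, then $q^*(\cG)=2p$.
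\item[(iii)] If $\cG$ is $d$-connected, then $q^*(\cG)\le p+\lceil p/d\rceil$. If all degrees are at most $d$ and $n>(d+1)p$, then $q^*(\cG)\ge p+\lceil p/d\rceil$.
\item[(iv)] Some robust algorithm has $\sum_iq_i\le(3n/2-1)p$. On the graphs in (ii), no robust algorithm has a smaller total.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
The lower bound uses only the test costs, so it also applies to average consensus. Together with Theorem~\ref{thm:pl}, it shows that nonconvex P--{\L} optimization needs exactly the same message lengths as averaging. It also shows that nonlinear processing and multiple exchanges per iteration save nothing.
\end{remark}

\begin{remark}
One might try to beat the bound by letting an internal clock send the coordinates in turn. This fails because a stable continuous system on a Euclidean space has an equilibrium. There the clock stands still, and (R2) still requires the correct output. Theorem~\ref{thm:main} does not cover discontinuous, randomized, or externally clocked algorithms, such as the scalar scheme with refreshed directions in \cite{scalar}. For a periodic schedule, it bounds the total that is broadcast in one period.
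\end{remark}

\subsection{Time-Varying Graphs}
Now let an arbitrary connected graph $\cG_k$ be used at iteration $k$. There is one exchange per iteration, and $y_{i,k}=h_i(z_{i,k};f_i)$ is sent without knowledge of $\cG_k$. The maps $o_i$ and $\Phi_i$ may depend on $\cG_k$. We call such an algorithm \emph{robust under switching} if, on the test costs, its maps are continuous and for every $\theta$ there is a state $z^*(\theta)$ such that $z_k\to z^*(\theta)$ and $x_{i,k}\to\bar\theta$ for all initial states and all graph sequences. This stability requirement is stronger than (R3), but tameness is not required.

\begin{theorem}\label{thm:tv}
Every algorithm that is robust under switching has $q_i+q_j\ge np$ for all $i\ne j$. Conversely, there is such an algorithm with $q_i=np$ for all $i$, and it satisfies the bounds of Theorems~\ref{thm:sm} and~\ref{thm:pl} along every sequence of connected graphs.
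\end{theorem}
\begin{proof}
See Appendix~\ref{app:tv}.
\end{proof}

\begin{remark}
With correct initialization, two variables suffice on switching graphs \cite{diging}. Thus global attractivity costs a factor of order $n$ in this setting.
\end{remark}

\section{Distributed Zeroth-Order Algorithms}\label{sec:zo}
In \cite{yi}, the first- and zeroth-order algorithms have the same convergence properties. This section shows that robustness separates the two types of algorithms.

\subsection{Algorithm Description}
An algorithm of the form \eqref{eq:model} is of \emph{zeroth order} if, in each iteration, agent $i$ accesses $f_i$ only through its values at finitely many points, which may be chosen adaptively. An example is obtained from Algorithm~\ref{alg} by replacing $\nabla f_i(x)$ with
\begin{equation}\label{eq:fd}
\hat\nabla f_i(x,\delta)=\frac1\delta\sum_{l=1}^p\big(f_i(x+\delta{\bf e}_l)-f_i(x)\big){\bf e}_l ,
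\end{equation}
where ${\bf e}_1,\dots,{\bf e}_p$ is the standard basis and $\delta>0$. The error of this estimator is at most $\sqrt pL_f\delta/2$; see \cite[Lemma 3]{yi}.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:zo}
(i) For every zeroth-order algorithm that satisfies (R1) and (R3), with any message lengths, there are $L_f$-smooth strongly convex local costs and an initial state from which the outputs do not converge to the minimizer.

(ii) In the setting of Theorem~\ref{thm:pl}, run Algorithm~\ref{alg} with the estimator \eqref{eq:fd} and $\delta=\delta_k$. With $\epsilon=\eta\nu/(2L_f)$,
\[
V_k\le(1-\epsilon)^kV_0+3\eta np\sum_{\tau=0}^{k-1}(1-\epsilon)^{k-1-\tau}\delta_\tau^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:zo}.
\end{proof}

\begin{remark}
A constant $\delta$ gives a time-invariant algorithm with $\limsup_kV_k\le6np\delta^2L_f/\nu$. A geometrically decreasing $\delta_k$, as in \cite{yi}, restores exact linear convergence, but the algorithm is then no longer time-invariant.
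\end{remark}

\section{An Example}\label{sec:ex}
We illustrate the coding on a path with $n\ge4$ agents and $p=2$. By Corollary~\ref{cor}(i), two numbers per agent are not enough, while the algorithm in \cite[Remark 6]{yi} uses four. The following scheme uses three.

Write $b_i=(b_i^1,b_i^2)$. Agent $i$ broadcasts a share $a_i$, a leftward sum $v_i^1$ if $i>1$, and a rightward sum $v_i^2$ if $i<n$. With $v_{n+1}^1=v_0^2=0$, the updates are
\begin{gather*}
v_i^1\leftarrow b_i^1+v_{i+1}^1,\qquad v_i^2\leftarrow b_i^2+v_{i-1}^2,\\
a_1\leftarrow\frac{b_1^1+v_2^1}{n},\qquad
a_n\leftarrow\frac{b_n^2+v_{n-1}^2}{n},\qquad
a_i\leftarrow\frac{a_{i-1}+a_{i+1}}2\quad(1<i<n).
\end{gather*}
For constant $b$ and any initial state, $a_1$ and $a_n$ equal the two coordinates of the average after $n$ iterations. The remaining shares converge geometrically to the straight line between these values. Each agent recovers both coordinates by extrapolating the line through its own share and that of one neighbor. The scheme satisfies \eqref{eq:filter} and \eqref{eq:norm}, so it can replace \eqref{eq:inner}, and Theorems~\ref{thm:sm} and~\ref{thm:pl} apply.

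\section{Conclusions}\label{sec:con}
We characterized the message lengths with which distributed optimization can be exact, initialization-free, and internally stable. On every connected undirected graph, a coded primal--dual algorithm attains the lower bound and converges linearly under the P--{\L} condition. It remains open whether tameness can be removed from Theorem~\ref{thm:main}, which message lengths are feasible on directed graphs, and how fast an algorithm with the shortest messages can converge in terms of the graph.

\appendix

\subsection{Useful Lemmas}\label{app:lem}
The first lemma is a standard consequence of Lemma~\ref{lem:modp}.

\begin{lemma}\label{lem:diss}
Let $\Psi:\R^m\to\R^m$ be continuous, and suppose that every trajectory enters a fixed bounded set. Then some open ball $U$ contains all fixed points of $\Psi$, and $\deg(I-\Psi,U)=1$.
\end{lemma}
\begin{proof}
Let $B$ be an open ball that every trajectory enters. By continuity, for each compact set $C$ there is $T(C)$ such that every trajectory from $C$ visits $B$ at a time in $\{1,\dots,T(C)\}$. Hence $S=\bigcup_{k=0}^{T(\cl B)}\Psi^k(\cl B)$ is compact, $\Psi(S)\subseteq S$, and $\Psi^\ell(C)\subseteq S$ for $\ell\ge T(C)$. In particular, $S$ contains all periodic points.

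Let $U$ be an open ball containing $S$. For every large prime $\ell$ we have $\Psi^\ell(\cl U)\subset U$, so $\deg(I-\Psi^\ell,U)=1$. By Lemma~\ref{lem:modp}, $\deg(I-\Psi,U)\equiv1$ modulo every large prime. It therefore equals $1$.
\end{proof}

With $\kappa_i=q_i-p$, Definition~\ref{def:adm} reads
\begin{equation}\label{eq:hall}
\rho(\cN[A])\ge\kappa(A)+p\quad\text{for all }A\neq\emptyset,\qquad\rho([n])=\kappa([n])+p.
\end{equation}

\begin{lemma}\label{lem:trim}
If $q$ is admissible, then $q_i\ge p$ for all $i$. Moreover, there is an admissible $q'\le q$ for which $\rho$ can be chosen with $\rho_j\le p$ for all $j$.
\end{lemma}
\begin{proof}
Taking $A=[n]\setminus\{i\}$ in \eqref{eq:hall} gives $\kappa_i\ge0$.

Suppose that $\rho_j>p$. Let $\mathcal T$ be the family of sets $A$ with $j\in\cN[A]$ for which the inequality in \eqref{eq:hall} is tight. It contains $[n]$. For $A,B\in\mathcal T$,
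\[
\rho(\cN[A]\cap\cN[B])=\rho(\cN[A])+\rho(\cN[B])-\rho(\cN[A\cup B])\le\kappa(A\cap B)+p.
\]
The left side is at least $\rho_j>p$, so $A\cap B\ne\emptyset$. Then $\rho(\cN[A\cap B])\ge\kappa(A\cap B)+p$, while $\cN[A\cap B]\subseteq\cN[A]\cap\cN[B]$. Thus $A\cap B$ is tight, and $\rho$ vanishes on the difference of these two sets. This forces $j\in\cN[A\cap B]$, so $\mathcal T$ is closed under intersection.

The least member $A_0$ of $\mathcal T$ has $\kappa(A_0)\ge\rho_j-p>0$. Choose $i\in A_0$ with $\kappa_i>0$, and decrease both $\kappa_i$ and $\rho_j$ by one. Every set $A$ with $j\in\cN[A]$ either was not tight or contains $i$, so \eqref{eq:hall} is preserved. Repeating this step proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
Replace $q$ by the vector $q'$ of Lemma~\ref{lem:trim}, so that $\rho_i\le p\le q_i$. We use the following form of Hall's theorem. Consider a square matrix in which some entries are free and the others are zero. If every set of $t$ rows has free entries in at least $t$ columns, then the determinant is a nonzero polynomial in the free entries. The same holds with rows and columns exchanged.

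\emph{The primal code.} Let $\Gamma_i$ and $D_i$ have $\kappa_i$ and $p$ rows, respectively, with free entries in the columns of all $a_j$ with $j\in\cN[i]$. Let $\Gamma$ stack the $\Gamma_i$. By \eqref{eq:hall}, each matrix $\col(\Gamma,D_i)$ is square. If $A$ is the set of agents that own a given nonempty set of its rows, then there are at most $\kappa(A)+p$ such rows, and they have free entries in $\rho(\cN[A])$ columns. So Hall's condition holds, and for generic entries all $n$ matrices $\col(\Gamma,D_i)$ are invertible.

The kernel of $\Gamma$ then has dimension $p$. Let the columns of $E$ be a basis of it. Each $D_iE$ is invertible, and after replacing $D_i$ by $(D_iE)^{-1}D_i$ we have $D_iE=I_p$ for all $i$.

\emph{The dual code.} Let $r_j=q_j-\rho_j\ge0$, so that $r([n])=(n-1)p$. Let $W_i$ have $p$ rows, with free entries in the columns of all $v_j$ with $j\in\cN[i]$, and let $W$ stack the $W_i$. For nonempty $A$, \eqref{eq:adm} and $\rho_j\le p$ give
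\[
r(A)\le(|A|-1)p+\rho(\cN[A]\setminus A)\le(|\cN[A]|-1)p .
\]
Since $\cG$ is undirected, a column owned by $j$ has free entries in the block rows of $\cN[j]$. Hence Hall's condition for the columns holds after any one block row of $W$ is deleted. For generic entries, all $n$ resulting square matrices are invertible.

So $W$ is injective, and its left kernel is spanned by the $p$ rows of a matrix $[T_1\ \cdots\ T_n]$ with square blocks. Each $T_i$ is invertible, because a left null vector of $W$ that vanishes on one block is zero. Replace $W_i$ by $T_iW_i$. Then $\sum_iW_i=0$, and by counting dimensions, $W$ is a bijection onto $\{w\in\R^{np}:\sum_iw_i=0\}$.

\emph{Solvability.} Property (i) holds by construction. The equations $\Gamma a=0$ say that $a=Ex$ for some $x\in\R^p$. The other equations in \eqref{eq:res} then read $x+W_iv=b_i$. Their sum gives $x=\frac1n\sum_ib_i$, after which $v$ exists and is unique. This proves (ii).

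\emph{Stabilization.} We have $e(y,0)=My$, where $M$ is square and, by (ii), invertible. Both $e_i$ and $y_i$ have $q_i$ entries. Apply Lemma~\ref{lem:wd} to the system $\dot y_i=u_i$ with measurements $e_i(y,0)$. The gains $J_i=0$ give the zero matrix, and the gains $J_i=I$ give $M$. These two matrices have no common eigenvalue. Hence there are local controllers such that
\[
\frac{d}{dt}\col(y_i,c_i)=\hat R_i\col(e_i(y,0),c_i),\qquad i\in[n],
\]
has a Hurwitz matrix $\hat{\bm A}$. Put $R_i=\tau\hat R_i$, with $\tau>0$ so small that $\bm A=I+\tau\hat{\bm A}$ has spectral radius less than one. The point $(y^*(b),0)$ is a fixed point of \eqref{eq:inner}, and deviations from it are multiplied by $\bm A$. This proves (iii).\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm:sm} and~\ref{thm:pl}}\label{app:conv}
Both theorems follow from one inequality, which we state with gradient errors for later use.

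\begin{lemma}\label{lem:lyap}
Let Assumptions~\ref{as:min} and~\ref{as:smooth}, \eqref{eq:filter}, and \eqref{eq:norm} hold, where $\bm A$ may depend on $k$. Let $b_k$ be updated as in \eqref{eq:outer}, with $\nabla f_i(x_{i,k})+\Delta_{i,k}$ in place of the gradient and $0<\eta\le\mu/(72\chi^2)$. Then
\begin{equation}\label{eq:lyap}
V_{k+1}\le V_k-2\eta\|\bm Hg_k\|^2-\frac\eta2\|s_k\|^2-\frac\mu2\|\zeta_k\|_*^2+\frac{9\eta}{L_f^2}\|\Delta_k\|^2 .
\end{equation}
If Assumption~\ref{as:pl} also holds, then
\begin{equation}\label{eq:lyappl}
V_{k+1}\le\Big(1-\frac{\eta\nu}{2L_f}\Big)V_k+\frac{9\eta}{L_f^2}\|\Delta_k\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $b_{k+1}=b_k+\eta d_k$. By \eqref{eq:filter}, $x_k={\bf1}_n\otimes u_k+\bm C\zeta_k$. Smoothness and \eqref{eq:norm} give
\begin{equation}\label{eq:d}
d_k=-s_k-\bm Hg_k+w_k,\qquad\|w_k\|\le2\|\zeta_k\|_*+\frac{\|\Delta_k\|}{L_f}.
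\end{equation}

Let $P_k=n(f(u_k)-f^*)/L_f$. The vector ${\bf1}_n\otimes u_k$ moves by $\eta\bm Hd_k$, and $\bm Hg_k+\bm Hd_k=\bm Hw_k$. By smoothness of $f$ and $\eta\le1/2$,
\begin{align}
P_{k+1}&\le P_k+\eta\langle\bm Hg_k,\bm Hd_k\rangle+\frac{\eta^2}2\|\bm Hd_k\|^2\nonumber\\
&\le P_k-\frac\eta2\|\bm Hg_k\|^2-\frac\eta4\|\bm Hd_k\|^2+\frac\eta2\|\bm Hw_k\|^2.\label{eq:l1}
\end{align}

Next, $s_{k+1}=(1-\eta)s_k+\eta\bm Kw_k+\bm K(g_{k+1}-g_k)$, and $\|g_{k+1}-g_k\|\le\eta\|\bm Hd_k\|$. Convexity of the squared norm yields
\begin{equation}\label{eq:l2}
\|s_{k+1}\|^2\le(1-\eta)\|s_k\|^2+2\eta\|\bm Kw_k\|^2+2\eta\|\bm Hd_k\|^2 .
\end{equation}

Finally, $\zeta_{k+1}=\bm A\zeta_k-\eta\bm Gd_k$. By \eqref{eq:norm}, convexity, \eqref{eq:d}, and the orthogonality of $s_k$ and $\bm Hg_k$,
\begin{align}
\|\zeta_{k+1}\|_*^2&\le(1-\mu)\|\zeta_k\|_*^2+\frac{\eta^2\chi^2}{\mu}\|d_k\|^2\nonumber\\
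&\le(1-\mu)\|\zeta_k\|_*^2+\frac\eta2\big(\|s_k\|^2+\|\bm Hg_k\|^2+\|w_k\|^2\big).\label{eq:l3}
\end{align}

Add eight times \eqref{eq:l1} to \eqref{eq:l2} and \eqref{eq:l3}. The terms with $\bm Hd_k$ cancel. The terms with $w_k$ sum to at most
\[
\frac{9\eta}2\|w_k\|^2\le36\eta\|\zeta_k\|_*^2+\frac{9\eta}{L_f^2}\|\Delta_k\|^2 .
\]
Since $36\eta\le\mu/2$, this gives \eqref{eq:lyap}. Under Assumption~\ref{as:pl}, $\|\bm Hg_k\|^2=n\|\nabla f(u_k)\|^2/L_f^2\ge2\nu P_k/L_f$. Together with $\nu\le L_f$ and $\eta\le\mu$, this gives \eqref{eq:lyappl}.
\end{proof}

Take $\Delta_k=0$, and note that $\|x_k-{\bf1}_n\otimes u_k\|\le\|\zeta_k\|_*$ and $\mu/2\ge2\eta$. Summing \eqref{eq:lyap} proves Theorem~\ref{thm:sm}. Iterating \eqref{eq:lyappl} proves the bound in Theorem~\ref{thm:pl}.

Since $\|\bm Hg_k\|^2\le2P_k$, \eqref{eq:d} shows that $\|d_k\|^2=\mathcal O(V_k)$. Hence $b_k$ and $\xi_k=\bm Gb_k+\zeta_k$ converge linearly. All outputs converge to $\lim_ku_k$, which minimizes $f$.

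On the test costs the algorithm is affine, so (R1) holds. The convergence just proved gives (R2) and case (b) of (R3). In fact, $V_k\to0$ forces $u_k\to\bar\theta$, $s_k\to0$, and $\zeta_k\to0$. So the limit of the state does not depend on the initial state, and case (a) holds too.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix a robust algorithm with message lengths $q$, and put $N=(n-1)p$. We look for $N$ entries of the messages such that the equilibrium equations have nonzero degree once these entries and the output of any one agent are prescribed. The number of unprescribed entries of agent $j$ will be $\rho_j$, and \eqref{eq:adm} will follow by counting equations and unknowns.

Write $\omega=(z,y)$ and
\[
F_i(\omega,\theta)=\col\big(z_i-\Phi_i(z_i,y_{\cN_i},\theta_i),\ y_i-h_i(z_i,y_{\cN_i},\theta_i)\big).
\]
The zeros of $F=(F_1,\dots,F_n)$ are the equilibria. We use two properties.
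\begin{itemize}
\item[(P1)] $F_i$ and $o_i$ depend only on $z_i$, $\theta_i$, and the $y_j$ with $j\in\cN[i]$.
\item[(P2)] If $F(\omega,\theta)=0$, then $o_i=\bar\theta$ for every $i$.
\end{itemize}
Property (P2) is (R2) applied to a constant trajectory. We use the linear coordinates $(\bar\theta,\theta')$ for $\theta$, where $\theta'=\col(\theta_1-\bar\theta,\dots,\theta_{n-1}-\bar\theta)\in\R^N$.

The set of equilibria may be degenerate. The next lemma perturbs it without destroying locality.

\begin{lemma}\label{lem:pert}
There are a product $\Omega$ of two open balls, a set $\Theta=\{\|\bar\theta\|<\varepsilon,\ \|\theta'\|<\varepsilon\}$, a number $t_0>0$, and maps $F^t(\omega,\theta)$, jointly continuous and definable on $[0,t_0]\times\cl\Omega\times\cl\Theta$, such that $F^0=F$, every $F^t$ satisfies (P1), and the following hold for
\[
\cZ=\{(t,\omega,\theta)\in(0,t_0]\times\cl\Omega\times\cl\Theta:\ F^t(\omega,\theta)=0\}.
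\]
\begin{itemize}
\item[(i)] No point of $\cl\cZ$ has $\omega\in\partial\Omega$.
\item[(ii)] $\deg(F^t(\cdot,\theta),\Omega)\ne0$ for all $t\in(0,t_0]$ and $\theta\in\cl\Theta$.
\item[(iii)] $\dim\cZ\le np+1$.
\end{itemize}
\end{lemma}
\begin{proof}
Given an open ball $U$ in the state space and a bounded set $\Theta$, consider the equation $y=\lambda h(z,y,\theta)$ for $\lambda\in[0,1]$, $z\in\cl U$, and $\theta\in\cl\Theta$. It can be solved exchange by exchange, so its solution is unique and continuous in $(\lambda,z,\theta)$. Let $O$ be an open ball containing all these solutions, and put $\Omega=U\times O$. Let $\hat y(z,\theta)$ be the solution for $\lambda=1$, so that $\Psi(z,\theta)=\Phi(z,\hat y(z,\theta),\theta)$.

If $\gamma\in(0,1]$ and $z-\gamma\Psi(z,\theta)$ has no zero on $\partial U$, then
\begin{equation}\label{eq:red}
\deg\big(\col(z-\gamma\Phi,\ y-h),\Omega\big)=\deg\big(I-\gamma\Psi(\cdot,\theta),U\big).
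\end{equation}
To see this, first move the argument $y$ of $\Phi$ linearly to $\hat y(z,\theta)$, which does not change the zeros. Then replace $h$ by $\lambda h$ and let $\lambda$ decrease to $0$. Neither homotopy has a zero on $\partial\Omega$, and the final map is a product.

\emph{Case (a) of (R3).} Let $U$ be the ball of Lemma~\ref{lem:diss} for $\Psi(\cdot,0)$. For small $\varepsilon$ and all $\theta\in\cl\Theta$, the map $I-\Psi(\cdot,\theta)$ has no zero on $\partial U$ and has degree one. By \eqref{eq:red}, $F(\cdot,\theta)$ has no zero on $\partial\Omega$ and has nonzero degree. Apply (T2) to the map $(t,\omega,\theta)\mapsto F(\omega,\theta)/t$ on $(0,1]\times\cl\Omega\times\cl\Theta$. Since $F$ and $\omega$ have equally many entries, the fiber over some vector $c$ has dimension at most $np+1$. Put $F^t=F-tc$. Then (iii) holds, and (i) and (ii) hold for small $t_0$.

\emph{Case (b) of (R3).} Write $\Psi(z,\theta)=\Lambda z+\psi(\theta)$ with $\psi$ affine, and take $\varepsilon=1$. Differences of trajectories are bounded, so $C=\sup_k\|\Lambda^k\|<\infty$. The time averages of a bounded trajectory accumulate at a fixed point. Hence $z^*(\theta)=(I-\Lambda)^\dagger\psi(\theta)$, where $\dagger$ denotes the pseudoinverse, is a fixed point for every $\theta$. Put $F^t=\col(z-(1-t)\Phi,\ y-h)$ and $t_0=1/2$. For $t>0$, this map has exactly one zero for each $\theta$, and its state component is
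\[
z=z^*(\theta)-t\sum_{k\ge0}(1-t)^k\Lambda^kz^*(\theta).
\]
This gives (iii), as well as the bound $\|z\|\le(1+C)\|z^*(\theta)\|$. So (i) holds for a large ball $U$. Since $I-(1-t)\Lambda$ is invertible, \eqref{eq:red} gives (ii).
\end{proof}

We now prove the necessity part of Theorem~\ref{thm:main} in five steps.

\emph{Step 1: a thin set of equilibria.} Let $\mathcal M=\{(\omega,\theta):(0,\omega,\theta)\in\cl\cZ\}$. This set is compact and definable, and $F=0$ on it. By (T3) and Lemma~\ref{lem:pert}(iii), $\dim\mathcal M\le np$. By (T2), there is $x^\circ$ with $\|x^\circ\|<\varepsilon$ such that
\[
\mathcal M^\circ=\{(\omega,\theta)\in\mathcal M:\ \bar\theta=x^\circ\}
\]
has dimension at most $N$. Let $Y$ be the projection of $\mathcal M^\circ$ onto the messages $y$. It is compact, and $\dim Y\le N$ by (T1).

\emph{Step 2: the messages determine the data.} Let $(z,y,\theta)$ and $(\tilde z,y,\tilde\theta)$ be zeros of $F$ with the same messages. In the first one, replace $(z_i,\theta_i)$ by $(\tilde z_i,\tilde\theta_i)$ for a single agent $i$. By (P1), the result is again a zero of $F$, and the outputs of the other agents are unchanged. By (P2), the average of the data is unchanged, so $\theta_i=\tilde\theta_i$. Hence $\theta=\tilde\theta$.

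Consequently $\theta'=\beta(y)$ on $\mathcal M^\circ$ for a definable map $\beta:Y\to\R^N$. The graph of $\beta$ is compact, so $\beta$ is continuous.

\emph{Step 3: local coordinates.} Partition $Y$ into cells on which $\beta$ is $C^1$, as in (T4). Let $Y'$ be the union of the closures of the cells of dimension less than $N$, the sets $\cl X\setminus X$ for the $N$-dimensional cells $X$, and the critical points of $\beta$ in the $N$-dimensional cells. By (T1), (T3), and Sard's theorem, $\beta(Y')$ has measure zero. Choose $\vartheta\notin\beta(Y')$ with $\|\vartheta\|<\varepsilon$.

Near each point $y^l\in\beta^{-1}(\vartheta)$, the set $Y$ coincides with one $N$-dimensional cell. It is therefore the graph of a $C^1$ map of $y_{I_l}$, for a set $I_l$ of $N$ message entries, and on $Y$
\begin{equation}\label{eq:taylor}
\beta(y)-\vartheta=J_l(y-y^l)_{I_l}+o\big(\|(y-y^l)_{I_l}\|\big)
\end{equation}
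with an invertible matrix $J_l$. In particular, $\beta^{-1}(\vartheta)$ is discrete and compact, hence finite. By \eqref{eq:taylor}, we can choose disjoint open balls $O_l$ around the points $y^l$ such that
\begin{equation}\label{eq:iso}
(1-\lambda)(\beta(y)-\vartheta)+\lambda J_l(y-y^l)_{I_l}\ne0
\end{equation}
for all $\lambda\in[0,1]$ and all $y\in Y\cap\cl O_l$ other than $y^l$. Put $U_l=\{(\omega,\theta)\in\Omega\times\Theta:y\in O_l\}$.

\emph{Step 4: one choice of entries for all agents.} For $\alpha\in[n]$ and $\lambda\in[0,1]$, define
\[
G^{t,\lambda}_{l,\alpha}=\col\Big(F^t,\ \ (1-\lambda)\bar\theta+\lambda o_\alpha-x^\circ,\ \ (1-\lambda)(\theta'-\vartheta)+\lambda J_l(y-y^l)_{I_l}\Big).
\]
This map has as many entries as $(\omega,\theta)$. For $\lambda=0$ it equals $G^t=\col(F^t,\bar\theta-x^\circ,\theta'-\vartheta)$, which depends on neither $l$ nor $\alpha$.

By Lemma~\ref{lem:pert}(i) and (ii), $\deg(G^t,\Omega\times\Theta)\ne0$ for $t\in(0,t_0]$. As $t\to0$, every limit point of zeros of $G^t$ lies in $\mathcal M^\circ$ and has $\beta(y)=\vartheta$. So for small $t>0$, all zeros of $G^t$ lie in $\bigcup_lU_l$.

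We claim that, for small $t>0$, no map $G^{t,\lambda}_{l,\alpha}$ vanishes on $\partial U_l$. Otherwise, compactness gives $l$, $\alpha$, $\lambda$, and a point $(\omega,\theta)\in\mathcal M\cap\partial U_l$ at which $G^{0,\lambda}_{l,\alpha}$ vanishes. By (P2), $o_\alpha=\bar\theta$ at this point, so the second block gives $\bar\theta=x^\circ$. The point thus lies in $\mathcal M^\circ$, and $\theta'=\beta(y)$. The third block and \eqref{eq:iso} give $y=y^l$, hence $\theta'=\vartheta$. Now $y\in O_l$, $\theta\in\Theta$, and $\omega\in\Omega$ by Lemma~\ref{lem:pert}(i). So the point lies in the open set $U_l$, a contradiction.

Fix such a small $t$. By additivity, $\deg(G^t,U_l)\ne0$ for some $l$. By homotopy invariance, $\deg(G^{t,1}_{l,\alpha},U_l)\ne0$ for this $l$ and \emph{every} $\alpha$. Write $I=I_l$. Since $J_l$ is invertible, for every $\alpha\in[n]$ the image of $U_l$ under
\begin{equation}\label{eq:final}
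\col\big(F^t,\ o_\alpha-x^\circ,\ (y-y^l)_I\big)
\end{equation}
contains a neighborhood of $0$.

\emph{Step 5: counting.} Let $\rho_j$ be the number of entries of $y_j$ outside $I$. Then $\rho([n])=q([n])-(n-1)p$, which is the equality required in Definition~\ref{def:adm}.

Let $A\ne\emptyset$ and take $\alpha\in A$. From \eqref{eq:final}, keep the blocks $F_i^t$ with $i\in A$, the block $o_\alpha-x^\circ$, and the entries of $(y-y^l)_I$ owned by agents in $\cN[A]$. These are
\[
m(A)+q(A)+p+q(\cN[A])-\rho(\cN[A])
\]
definable functions, and their joint image contains an open set. By (P1), they depend only on
\[
m(A)+p|A|+q(\cN[A])
\]
variables. By (T1), the first number is at most the second. This is \eqref{eq:adm}, so $q$ is admissible.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
By Theorem~\ref{thm:main}, we only need to examine admissibility. We begin with (iii).

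(iii) Let $\cG$ be $d$-connected. Put $\kappa_1=0$, $\rho_1=p$, and $\kappa_i=\rho_i=\lceil p/d\rceil$ for $i\ne1$. If $1\in\cN[A]$, then $\rho(\cN[A])\ge\kappa(A)+p$, with equality for $A=[n]$. Otherwise, $\cN[A]\setminus A$ separates $A$ from vertex $1$ and so has at least $d$ elements, which gives the same inequality. Thus \eqref{eq:hall} holds, and the upper bound follows.

Now let all degrees be at most $d$, and let $q$ be admissible. Summing \eqref{eq:adm} over the singletons gives
\[
q([n])\le(d+1)\rho([n])=(d+1)\big(q([n])-(n-1)p\big).
\]
Hence $\max_iq_i\ge(1+1/d)(1-1/n)p$. For $n>(d+1)p$, this exceeds $p+(p-1)/d$, so $\max_iq_i\ge p+\lceil p/d\rceil$.

(i) The two bounds follow from Lemma~\ref{lem:trim} and from (iii) with $d=1$. If all $q_i=p$, then \eqref{eq:hall} says that $\rho([n])=p$ and $\rho(\cN[i])\ge p$ for all $i$. This is possible exactly when $\bigcap_i\cN[i]\ne\emptyset$.

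(ii) Let $S$ be the set of attached leaves, so that $|S|=n/2>p$. The sets $\cN[i]$ with $i\in S$ are disjoint. Summing \eqref{eq:adm} over these singletons gives $q(S)\le\rho([n])=q([n])-(n-1)p$, that is,
\begin{equation}\label{eq:comb}
q([n]\setminus S)\ge(n-1)p .
\end{equation}
So some agent has $q_i\ge2p-2p/n>2p-1$.

(iv) Take a spanning tree, and let $S$ be a class of its bipartition with $|S|\le n/2$. For $i\in S$, put $q_i=\rho_i=p$. For $i\notin S$, put $\rho_i=0$ and $q_i=p\,d_i$, where $d_i$ is the degree of $i$ in the tree. Then $q([n])=(|S|+n-1)p\le(3n/2-1)p$, and equality holds in \eqref{eq:adm} for $A=[n]$.

For a nonempty set $A$, let $A'=A\setminus S$. The right side of \eqref{eq:adm} equals $p(\sum_{i\in A'}d_i-|A'|+1)$. If $A'$ is empty, this is $p\le\rho(A)$. Otherwise, the tree edges at $A'$ form a forest, so they have at least $\sum_{i\in A'}d_i-|A'|+1$ endpoints in $S$. Thus $q$ is admissible. On the graphs in (ii), \eqref{eq:comb} and $q_i\ge p$ give $q([n])\ge(3n/2-1)p$.\hfill$\blacksquare$

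\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
\emph{Necessity.} Constant graph sequences show that $z^*(\theta)$ is the unique equilibrium on every connected graph. Fix one graph. By Lemma~\ref{lem:diss} and additivity, $I-\Psi(\cdot,\theta)$ has degree one on every ball around $z^*(\theta)$. This persists for nearby data, so $z^*$ is continuous. Hence the equilibrium messages $y_i(\theta)=h_i(z_i^*(\theta),\theta_i)$ are continuous, and they do not depend on the graph.

Fix $i\ne j$, and suppose that $(y_i,y_j)$ takes the same value at $\theta$ and $\tilde\theta$. Let $A$ contain $i$ but not $j$. Consider the tree in which $i$ is adjacent to $j$ and to the rest of $A$, and $j$ is adjacent to all remaining agents. Give the agents in $A$ their data and equilibrium states for $\theta$, and the other agents those for $\tilde\theta$. Only $y_i$ and $y_j$ cross the cut, so this is an equilibrium on the tree, and each agent keeps its output. All these outputs must equal the average of the spliced data. Therefore
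\[
\sum_{l=1}^n\theta_l=\sum_{l=1}^n\tilde\theta_l\qquad\text{and}\qquad\sum_{l\in A}\theta_l=\sum_{l\in A}\tilde\theta_l .
\]
Taking $A=\{i\}$ and $A=\{i,l\}$ for $l\ne i,j$ gives $\theta=\tilde\theta$. So $(y_i,y_j)$ is a continuous injection of $\R^{np}$ into $\R^{q_i+q_j}$. By invariance of domain, $q_i+q_j\ge np$.

\emph{Sufficiency.} Agent $i$ broadcasts estimates $y_i^1,\dots,y_i^n\in\R^p$ of $b_1,\dots,b_n$ and outputs their mean. It replaces $y_i^i$ by $b_i$. For $l\ne i$, it replaces $y_i^l$ by the mean of $y_j^l$ over its current closed neighborhood. It updates $b_i$ as in \eqref{eq:outer}. Then \eqref{eq:filter} holds with matrices $\bm A_k$ that depend on $\cG_k$, and with fixed $\bm G$ and $\bm C$.

For constant $b$, fix $l$ and let $\sigma$ be the largest initial value of $\|y_i^l-b_l\|$. The errors never exceed $\sigma$, and the error of agent $l$ vanishes from the first step on. By connectivity and induction, after $t\le n$ steps at least $t$ agents have error at most $(1-n^{1-t})\sigma$. Hence products of the $\bm A_k$ decay exponentially, uniformly over graph sequences. For small $\mu>0$, the supremum of $(1-\mu)^{-t}\|\bm A_{t-1}\cdots\bm A_0\zeta\|$ over all $t\ge0$ and all graph sequences is therefore a norm. A multiple of it satisfies \eqref{eq:norm} for every $\bm A_k$. Lemma~\ref{lem:lyap} and the rest of Appendix~\ref{app:conv} now apply.\hfill$\blacksquare$

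\subsection{Proof of Theorem~\ref{thm:zo}}\label{app:zo}
(i) Consider the test costs with $\theta=0$. There is an equilibrium $z^\circ$, by Lemma~\ref{lem:diss} in case (a) of (R3) and by time averaging in case (b). If some output at $z^\circ$ is nonzero, we are done. Otherwise, let $S$ be the finite set of points at which agent $1$ evaluates $f_1$ in this equilibrium.

Let $\varphi$ be an infinitely differentiable, compactly supported function with $\varphi(0)=1$ that vanishes on $S\setminus\{0\}$. Replace $f_1(x)$ by $f_1(x)+\varepsilon\varphi(x){\bf e}_1^\top x$. For small $\varepsilon>0$, this function is $L_f$-smooth and strongly convex. It agrees with $f_1$ on $S$, so $z^\circ$ is still an equilibrium with outputs $0$. But now $\nabla f(0)=\varepsilon{\bf e}_1/n\ne0$.

(ii) The estimator \eqref{eq:fd} gives $\|\Delta_k\|^2\le npL_f^2\delta_k^2/4$. Substitute this bound into \eqref{eq:lyappl} and iterate.\hfill$\blacksquare$

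\end{document}
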